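# The Width Cost of Converting Directed Factor Graphs to Bayesian Networks with the Same Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*In a directed factor graph, a conditional distribution can be any normalized product of functions. We ask how complex a Bayesian network (BN) must be to generate the same conditional distribution, if it may use any number of hidden variables but must keep the conditioning variables as roots. All variables are finite-valued, and complexity is measured by width, the logarithm of the largest table in an optimal junction tree. We show that every normalized product of width w is generated exactly by a BN of width at most 3·2^w + 3w, however many variables it has. We then show that width 2^Ω(w) is necessary in the worst case, already for a tree-shaped factor graph with one child and strictly positive functions. For a collection of such trees, doubly exponential in number, the same lower bound holds even if the BN is allowed total variation error 0.99.*

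## 1 INTRODUCTION

A Bayesian network (BN) both factorizes a distribution and gives a procedure for generating it, one variable at a time. The directed factor graphs of Frey (2003) allow finer factorizations. Several functions may share a child, and only their product has to be normalized. For example, we may have $P(z|x,y)=f(x,z)g(y,z)$ where neither $f$ nor $g$ is a conditional distribution. The arrows suggest that $x$ and $y$ produce $z$, but the factorization does not say how.

Frey converts such a model to a BN by multiplying the functions into one table, which is exponentially large in the number of parents. He also remarks that BNs can imitate factorizations with the help of dummy variables. This suggests the question we study. *If hidden variables are allowed, and the inputs must remain inputs, can a directed factor graph with a small junction tree be generated by a BN with a small junction tree?*

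The condition on the inputs matters. Without it, we could give them independent priors, triangulate the graph and redirect its edges. The resulting BN would be tied to those priors, and could not be attached to another model of the inputs.

We show that the answer is yes, with a bound that does not depend on the size of the model. The price is one exponential in the width, so two in the table size, and in the worst case it must be paid.

The closest precedent we know for the conversion is the theorem of Elgot and Mezei (1965), by which a single-valued finite transducer is a composition of two deterministic passes in opposite directions. Our construction is a probabilistic counterpart on junction trees. It combines junction tree sampling (Dawid 1992) with random messages that have the correct mean, an idea used for approximate inference by Noorshams and Wainwright (2013). Affine subspaces like ours appear in the work of Protasov and Voynov (2017) on matrix semigroups. Earlier comparisons of local and global normalization in chains concern generation in a single pass (Lafferty, McCallum and Pereira 2001; Smith and Johnson 2007).

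The precedents for the lower bound are in communication complexity. A normalized product $f(x,z)g(y,z)$ is a *pseudotranscript* (Prabhakaran and Prabhakaran 2016), the object underlying the partition bound of Jain and Klauck (2010). Related exact fractional covers are studied as proofs in (arXiv:2612.37676). If $f$ and $g$ take only the values 0 and 1 and $z$ has $k$ states, two parties can find $z$ by exchanging $O(\log^2k)$ bits (Aho, Ullman and Yannakakis 1983), and this is nearly optimal (Ambainis and Kokainis 2015; Kothari 2015). We therefore use fractional weights. We must also allow for a BN that chooses how to divide the inputs, and that correlates its errors across the model.

In the next section, we give definitions and state the two theorems. We then describe the conversion, beginning with a simple example. After that, we construct a factor graph that requires a wide BN, and show that approximation does not help when it is replicated. We close with open questions.

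## 2 FRAGMENTS AND THEIR WIDTH

All variables have finitely many states, and logarithms are to base 2.

**Fragments.** A *fragment* consists of input variables $x$, output variables $z$, and nonnegative functions on subsets of them whose product $P(z|x)$ satisfies

$$\sum_z P(z|x)=1\quad\text{for every joint state }x. \tag{1}$$

This is Frey's local normalization condition for a set of children and their parents. Any normalization functions are counted among the functions of the fragment. A *star* is a fragment with one output and one function for each input, $P(z|x)=\prod_i f_i(x_i,z)$. Its factor graph is a tree.

**Width.** A *junction tree* is a tree whose nodes carry sets of variables, called clusters. The arguments of each function must lie in some cluster, and the clusters containing any given variable must form a nonempty subtree. The *separator* of an edge is the intersection of its two clusters. The *width* of a model is the least $w$ for which it has a junction tree with at most $2^w$ joint states in each cluster. For binary variables, this is the treewidth plus one. For a BN, the functions are its conditional probability tables.

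**BNs for a fragment.** A *BN for a fragment* contains the inputs as parentless variables, the outputs, and any finite number of hidden variables. Summing out the hidden variables gives a conditional distribution $Q(z|x)$. The *error* of the BN is the maximum over $x$ of the total variation distance between $Q(\cdot|x)$ and $P(\cdot|x)$. The BN is *exact* if $Q=P$.

**Theorem 1.** *Every fragment of width $w$ has an exact BN of width at most $3\cdot2^w+3w$.*

**Theorem 2.** *There is a constant $c>0$ such that the following hold for all sufficiently large $w$.*

*(a) There is a star of width at most $w$, with strictly positive functions, for which every exact BN has width at least $2^{cw}$.*

*(b) There is a fragment of width at most $w$, consisting of $2^{2^{O(w)}}$ disjoint copies of a star with strictly positive functions, for which every BN with error at most $0.99$ has width at least $2^{cw}$.*

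A BN is itself a fragment if its hidden variables are counted as outputs. So, by Theorem 1, a family of conditional distributions is generated by BNs of bounded width exactly when its members are marginals of fragments of bounded width.

**Standard form.** Consider a BN of width $W$ for a fragment. Route each input through a hidden copy, and make each output a copy of a hidden variable. Attach a leaf cluster for each copying step, and duplicate clusters to reduce degrees. This leaves $Q$ unchanged and gives a junction tree with three properties:

1. Every node has degree at most 3.
2. Each input and each output occurs only in a leaf of its own.
3. Each separator, and each output, has at most $2^W$ states.

We use this form in all lower bounds. We also use the standard fact that, given at least $3n$ marked leaves in a tree of degree at most 3, some edge has at least $n$ of them on each side.

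## 3 FROM FACTOR GRAPHS TO BNs IN TWO SWEEPS

### 3.1 A Child with Two Parents

Suppose $P(z|x,y)=f(x,z)g(y,z)$, where $z$ has $k$ states, each of which can occur. The vector $f(x,\cdot)$ may take arbitrarily many values as $x$ varies. However, it always lies in the polytope

$$K=\Big\{a\ge0:\ \sum_z a(z)g(y,z)=1\text{ for all }y\Big\}.$$

As we show below, a polytope of this kind has at most $2^k$ vertices. Given $x$, draw a random vertex $A$ whose mean is $f(x,\cdot)$. Then draw $z$ with probability $A(z)g(y,z)$, which is normalized because $A\in K$. Averaging over $A$ gives $P(z|x,y)$ exactly. So the BN $x\to A\to z\leftarrow y$ needs only $k$ bits for $A$, whatever the number of states of $x$ and $y$.

We prove Theorem 1 by rounding every sum-product message in this way.

### 3.2 Polytopes of Messages

Root an optimal junction tree of the fragment, and duplicate clusters so that each node has at most two children. Assign each function to a cluster containing its arguments. Give each variable a *home* at one node whose cluster contains it.

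Write $c_t$ for a state of the cluster at node $t$, and $s_t$ for its restriction to the separator above $t$. At the root, this separator is empty and has one state. Call a separator state *live* if it is the restriction of some $(x,z)$ with $P(z|x)>0$.

Define $\psi_t^x(c_t)$ to be the product of the functions assigned to $t$, provided that $s_t$ is live and $c_t$ agrees with $x$ on the inputs whose home is $t$. Otherwise, set $\psi_t^x(c_t)=0$. Cluster states that agree on all separators come from a single joint state $(x',z)$. For such states,

$$\prod_t\psi^x_t(c_t)=\begin{cases}P(z|x)&\text{if }x'=x,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Given a vector $a_{t'}$ for each child $t'$ of $t$, the sum-product update produces the vector

$$s\ \mapsto\sum_{c_t:\ s_t=s}\psi^x_t(c_t)\prod_{t'}a_{t'}(s_{t'}),\tag{3}$$

where $s_{t'}$ is read from $c_t$. Let $\mu_t^x$ be the upward messages obtained by applying (3) from the leaves. Let $K_t$ be the set of nonnegative vectors in the affine hull of the messages $\mu^x_t$, as $x$ varies.

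**Lemma 1.** *Each $K_t$ is a polytope with at most $2^{2^w}$ vertices, and $K_{\rm root}=\{1\}$. If $a_{t'}\in K_{t'}$ for each child $t'$, then the vector (3) lies in $K_t$ for every $x$.*

**Proof.** Let $\nu_t^x$ be the downward sum-product message into $t$, computed from the functions $\psi^x$ outside the subtree of $t$. At the root it equals 1. By (1) and (2),

$$\sum_s\mu_t^x(s)\nu_t^x(s)=1.$$

The upward message depends only on inputs with homes inside the subtree, and the downward message only on the others. These two sets of inputs can be varied independently. Taking affine combinations gives $\sum_s a(s)\nu^x_t(s)=1$ for every $a\in K_t$ and every $x$. In particular, $K_{\rm root}=\{1\}$.

If $s$ is live, then $\nu_t^x(s)>0$ for some $x$, and so $a(s)\le1/\nu^x_t(s)$. If $s$ is not live, then $a(s)=0$. Hence $K_t$ is bounded.

If distinct points $a,a'\in K_t$ have the same support, then $a\pm\epsilon(a'-a)\in K_t$ for small $\epsilon$, so $a$ is not a vertex. Thus vertices have distinct supports. There are at most $2^w$ coordinates, which gives the bound on the number of vertices.

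Finally, write each $a_{t'}$ as an affine combination of true messages and expand (3), which is linear in each of them. The inputs with homes in the two child subtrees and at $t$ form disjoint sets. Each term is therefore a true message $\mu_t^{x'}$ for some $x'$, and the coefficients sum to one. The vector (3) is also nonnegative, so it lies in $K_t$. ∎

### 3.3 The Network

The BN has two hidden variables, $A_t$ and $C_t$, for each node $t$.

**Upward sweep.** The states of $A_t$ are the vertices of $K_t$. Its parents are the variables $A_{t'}$ at the children of $t$ and the inputs whose home is $t$. Let $U_t$ be the vector (3) computed from these parents. By Lemma 1, $U_t\in K_t$. So we can choose the conditional distribution of $A_t$ to have mean $U_t$.

**Downward sweep.** The states of $C_t$ are the cluster states $c_t$. Its parents are those of $A_t$, together with the variable $C$ at the parent node of $t$, which supplies a separator state $s$. Among the states with $s_t=s$, we draw $c_t$ with probability

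$$\frac{\psi_t^x(c_t)\prod_{t'}A_{t'}(s_{t'})}{U_t(s)}.\tag{4}$$

When $U_t(s)=0$, the table is filled in arbitrarily. Each output is copied from the variable $C_t$ at its home.

**Correctness.** The arbitrary entries are never used. At the root, $U_t=1$. Whenever (4) selects $c_t$, we have $A_{t'}(s_{t'})>0$ at each child. This implies $U_{t'}(s_{t'})>0$, because $A_{t'}$ is nonnegative with conditional mean $U_{t'}$. In particular, the sampled cluster states agree on all separators.

Fix such a family of states $(c_t)$. Put $R_t=A_t(s_t)/U_t(s_t)$, with $R_t=0$ when the denominator vanishes. At the root, $R_t=1$. Multiplying the probabilities (4) and averaging over the upward sweep gives

$$\Pr(C_t=c_t\text{ for all }t\mid x)=\Big(\prod_t\psi^x_t(c_t)\Big)\,\mathrm E\prod_tR_t .$$

Suppose all $\psi^x_t(c_t)$ are positive. Average out the variables $A_t$ one at a time, starting at the root and treating each node before its children. Given the remaining variables, the mean of $R_t$ is 1 if $U_t(s_t)>0$ and 0 otherwise. By (3), $U_t(s_t)>0$ whenever the factors $R_{t'}$ at the children are all nonzero. Each averaging step therefore just removes one factor, and $\mathrm E\prod_tR_t=1$. By (2), the BN is exact.

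**Width.** Use the same tree. At node $t$, place $A_t$, the variables $A_{t'}$ at its children, $C_t$, the variable $C$ at its parent, and the inputs and outputs whose home is $t$. This is a junction tree for the BN, and each cluster has at most $(2^{2^w})^3(2^w)^3$ states. This proves Theorem 1. ∎

### 3.4 Why Normalization Is Needed

No such bound holds if the product needs a normalization function that we leave out when measuring width. Take $3n$ binary inputs, a binary output, and $P(z|x)\propto\prod_i2^{zx_i}$. The displayed functions have width 2.

In an exact BN of width $W$, cut an edge of the junction tree with at least $n$ inputs on each side. Summing over the separator shows that $Q(0|x)$, as a matrix indexed by the inputs on the two sides, has rank at most $2^W$. It contains the submatrix

$$\frac1{1+2^{i+j}}=\frac{2^{-i}}{2^{-i}+2^j},\qquad 0\le i,j\le n.$$

This is a Cauchy matrix with rescaled rows, so it is nonsingular. Hence $W\ge\log(n+1)$, which is unbounded.

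## 4 A STAR THAT REQUIRES A WIDE BN

Let $r$ be a sufficiently large integer, and put $n=r^{30}$ and $N=r^{125}$. We construct a star of width $O(\log r)$ whose exact BNs have width $\Omega(r)$.

### 4.1 A Normalized Family of Parity Tests

Let $H$ be the $3\times7$ parity-check matrix of the Hamming code. Its columns are the nonzero vectors of $\mathbb F_2^3$, and each nonzero combination of its rows has exactly four ones.

A *test* $v$ consists of an ordered list $I$ of seven distinct indices in $\{1,\dots,n\}$ and a syndrome $\sigma\in\mathbb F_2^3$. A string $u\in\mathbb F_2^n$ *passes* the test if $Hu_I=\sigma$. The *checks* of a test are the linear forms in $u$ spanned by the three entries of $Hu_I$.

**Lemma 2.** *There are $N$ tests and weights $\lambda_v\ge0$ such that:*

*(i) for every $u$, the weights of the tests passed by $u$ sum to exactly 1;*

*(ii) the checks of any $e\le r$ of the tests span a space of dimension at least $8e/7$.*

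**Proof.** Choose the tests independently and uniformly. We show that each property holds with probability tending to one as $r$ grows.

For (i), we use the low degree of a test, as in the refutation of random constraint problems (Allen, O'Donnell and Witmer 2015), and a sample compression argument (Littlestone and Warmuth 1986). Define the real function

$$\phi_v(u)=8\cdot\mathbf 1[u\text{ passes }v]-1=\sum_{a\in\mathbb F_2^3\setminus\{0\}}(-1)^{a\cdot(Hu_I+\sigma)}.$$

It lies in the span of the four-bit parity functions, which has dimension less than $D=n^4=r^{120}$. It suffices to show that $0$ is in the convex hull of the $\phi_v$, since we can then take $\lambda_v$ to be 8 times the convex coefficients.

Suppose it is not, and let $p$ be the point of the hull nearest to $0$. Then $\langle p,\phi_v\rangle>0$ for all $v$. By Carathéodory's theorem, $p$ lies in the hull of $D$ of the functions. It is also the nearest point of that smaller hull, so those $D$ tests determine it.

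For fixed $I$, the eight functions obtained by varying $\sigma$ sum to zero. So, for fixed $p$, a fresh test satisfies $\langle p,\phi_v\rangle>0$ with probability at most $7/8$. A union bound over the sets of $D$ tests bounds the probability of failure by $N^D(7/8)^{N-D}$, which tends to zero.

For (ii), reveal the $7e$ indices of $e$ given tests in order. Each repeats an earlier index with conditional probability at most $7r/n$. If there are fewer than $8e/3$ distinct indices, there are more than $13e/3$ repeats. The probability that this happens for some $e\le r$ tests is at most

$$\sum_{e\ge1}\Big(N\,2^7\,(7r/n)^{13/3}\Big)^e=\sum_{e\ge1}\Big(2^7\,7^{13/3}\,r^{-2/3}\Big)^e,$$

which tends to zero.

Now add the $e$ tests one at a time. Suppose a test brings $j$ new indices. The earlier checks do not involve these, so the dimension grows by at least the rank of the corresponding $j$ columns of $H$. That rank is at least $\lceil\log(j+1)\rceil\ge3j/7$. The total dimension is therefore at least $(3/7)(8e/3)=8e/7$. ∎

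### 4.2 Finding a Test That Is Passed

Fix such a family. By (i), every string passes some test. We show that it is hard to find one, by adapting the argument of Ben-Sasson and Wigderson (2001) and Tarsi's lemma (Aharoni and Linial 1986).

**Lemma 3.** *A deterministic decision tree that reads bits of $u$ and always names a test passed by $u$ has depth at least $r/14$.*

**Proof.** For a subcube $C$, let $m(C)$ be the least number of tests such that each string in $C$ passes one of them. We claim that if $C$ fixes $j$ bits and $m(C)=e\le r$, then $j\ge e/7+1$.

Take $e$ tests that cover $C$. For a subset $J$ of them, let $V_J$ be the span of their checks after the fixed coordinates are deleted. Choose $J$ to maximize $|J|-\dim V_J$, and suppose that $J$ is a proper subset. For every set $J'$ of the remaining tests,

$$\dim V_{J\cup J'}-\dim V_J\ge|J'|.$$

Rado's theorem (Rado 1942) states that finitely many subspaces have linearly independent representatives if, for every $i$, any $i$ of them span at least $i$ dimensions. So we can select one check from each remaining test, with the selected checks independent modulo $V_J$.

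Since $e$ is minimal, some string in $C$ fails all tests in $J$. By independence, we can change its free bits so as to preserve every form in $V_J$ and violate every selected check. The new string lies in $C$ and fails all $e$ tests, a contradiction.

Thus the full set is the only maximizer. Comparing it with the empty set shows that its space $V_J$ has dimension at most $e-1$. Restoring the fixed coordinates adds at most $j$ dimensions. By Lemma 2(ii), $8e/7\le e-1+j$, which proves the claim.

Each node of the decision tree corresponds to a subcube. At the root, $m>r$, by the claim with $j=0$. At a leaf, $m=1$. The value at a node is at most the sum of the values at its two children. By always moving to the child with the larger value, we reach a node with $r/2<m\le r$. By the claim, this node fixes at least $r/14$ bits. ∎

We now divide the string between two parties. Alice holds $\alpha_1,\dots,\alpha_n\in\mathbb F_2^\ell$, Bob holds $\beta_1,\dots,\beta_n\in\mathbb F_2^\ell$, and $u_i=\alpha_i\cdot\beta_i$. We use the following result.

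**Lifting theorem** (Chattopadhyay et al. 2021, Theorem 1.2, for the inner product). *There are constants $c_0,c_1>0$ with the following property. If $\ell\ge c_0\log n$ and a search problem on $u\in\mathbb F_2^n$ requires deterministic decision trees of depth $d$, then solving it from $(\alpha,\beta)$ requires $c_1\ell d$ bits of deterministic communication.*

Set $\ell=\lceil c_0\log n\rceil$. For large $r$, Lemma 3 gives:

**Lemma 4.** *Any deterministic protocol whose transcript always determines a test passed by $u$ uses at least $r$ bits on some input.*

### 4.3 The Star

A BN can arrange its inputs as it likes, so we make the inputs interchangeable. There are $2n$ *slots*, one for each $\alpha_i$ and each $\beta_i$. The star has $5n$ inputs. Each input either is blank, or names a slot and carries an $\ell$-bit string. The value of a slot is the string carried by the first input that names it, or zero if none does. In this way, every $x$ determines $\alpha$, $\beta$ and $u$.

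A *record* for a slot is a statement of one of two kinds: "no input names this slot", or "input $j$ is the first to name this slot, and it carries the string $\gamma$". Each record is a conjunction of conditions on single inputs. For each $x$ and each slot, exactly one record is true.

A state of $z$ consists of a test $v$ and records for the 14 slots on which it depends, such that the recorded values pass $v$. Let $f_j(x_j,z)$ be 1 if $x_j$ meets the conditions placed on it by these records, and 0 otherwise. Multiply $f_1$ by $\lambda_v$. Each test passed by $u$ has exactly one state whose records are all true, so by Lemma 2(i),

$$\sum_z\prod_jf_j(x_j,z)=\sum_{v\text{ passed by }u}\lambda_v=1.$$

This defines a star $P$. If $P(z|x)>0$, then $z$ names a test passed by $u$.

The output has at most $N(5n2^\ell+1)^{14}$ states, and each input has $2n2^\ell+1$ states. Both numbers are polynomial in $r$. The clusters $\{x_j,z\}$ show that the width is at most $C\log r$ for an absolute constant $C$.

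To *load* $(\alpha,\beta)$ onto two disjoint sets of $n$ inputs, let the first set carry the $\alpha_i$, let the second carry the $\beta_i$, and leave the other inputs blank.

**Removing the zeros.** Delete the states of $z$ that never occur. Replace $f_j(x_j,z)$ by $\sum_yT(y|x_j)f_j(y,z)$, where $T$ is a strictly positive transition matrix. The new functions are strictly positive. Their product $\tilde P$ is normalized, since it is the result of applying $P$ to independently perturbed inputs. As $T$ approaches the identity, $\tilde P$ approaches $P$ for all $x$.

### 4.4 From BNs to Protocols

Any BN is a mixture of deterministic BNs with the same graph. To see this, draw in advance, independently, a value for each variable under each state of its parents. We call this *fixing the noise*.

Take a BN in standard form with its noise fixed, and cut its junction tree into pieces by deleting some edges. Call a variable *public* if it lies in the separator of a deleted edge. We may also declare some outputs public. Assign each non-input variable to a piece that has a cluster containing it and its parents.

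A variable that is not public occurs in only one piece. So each piece can compute the variables assigned to it from its own inputs and the public variables that come earlier in topological order. This gives a protocol in which the pieces announce the public variables on a fixed schedule. Since $\lceil\log q\rceil\le2\log q$ for every positive integer $q$, announcing one separator or one output takes at most $2W$ bits.

**Proof of Theorem 2(a).** Put $\delta=2^{-2n\ell}$, and choose $\tilde P$ within distance $\delta/2$ of $P$ for every $x$. Take an exact BN of width $W$ for $\tilde P$. Cut an edge with at least $n$ inputs on each side, and load $(\alpha,\beta)$ across it.

For each of the $1/\delta$ pairs $(\alpha,\beta)$, the output names a failed test with probability at most $\delta/2$. So we can fix the noise in such a way that it names a passed test for every pair. Announcing the separator and the output takes at most $4W$ bits, and Lemma 4 gives $W\ge r/4$. Taking $r=\lfloor2^{w/C}\rfloor$ completes the proof. ∎

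## 5 BEYOND EXACT CONVERSION

The preceding proof guarantees only a very small error. We now amplify it by taking many copies of $P$. One BN handles all the copies, so their errors need not be independent.

Put $L=7\delta^{-r}$, and take $12L^2$ disjoint copies of $P$. Consider a BN of width $W<r/8$ for this fragment, in standard form. Say that it *succeeds* if its outputs have positive probability under the fragment. We will find a distribution on the inputs, depending only on the junction tree, under which the success probability is at most $0.001$ for every fixing of the noise.

An edge of the junction tree *splits* a copy if at least $n$ inputs of that copy lie on each side. There are two cases.

### 5.1 One Edge Splits Many Copies

Suppose some edge splits $L$ copies. At least $L/2$ of them have their outputs on the same side, which we give to Alice. Load independent uniform pairs $(\alpha,\beta)$ across the edge for these copies, and leave all other inputs blank.

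Fix Alice's inputs and a state of the separator. These determine the outputs on her side. In each loaded copy, the output contains a record for one of Bob's slots, which is true with probability at most $1/2$ over Bob's inputs. These events are independent across copies. A union bound over the separator states bounds the success probability by $2^{W-L/2}<0.001$.

### 5.2 Many Copies Occupy Separate Regions

**Lemma 5.** *If no edge splits $L$ copies, we can select $L$ copies and assign them disjoint subtrees, called regions, such that each region:*

1. *is joined to the rest of the junction tree by at most two edges;*
2. *contains at least $3n$ inputs of its own copy;*
3. *contains the output of at most one selected copy.*

**Proof.** The edges that split copy $j$ form a nonempty subtree $T_j$, since any edge between two of them also splits $j$. Call the components left by deleting the nodes of $T_j$ its *branches*. The complement of a branch contains one whole side of a splitting edge, so it has at least $n$ inputs of copy $j$. The edge attaching the branch does not split $j$, so the branch itself has fewer than $n$.

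Degrees are at most 3, so every node lies in fewer than $3L$ of the subtrees $T_j$. Root the junction tree. Repeatedly keep a remaining subtree whose top node is deepest, and discard the others that meet it. Each of those contains that top node. We obtain at least $12L^2/(3L)=4L$ disjoint subtrees.

Contract each kept subtree to a marked node, and take the smallest tree connecting the marked nodes. All its leaves are marked, and it has fewer nodes of degree at least 3 than leaves. So at least $2L$ marked nodes have degree at most 2.

For each of these, define its region to be $T_j$ together with the branches that contain no other kept subtree. At most two branches are omitted. This gives property 1, and also property 2, since a copy has $5n$ inputs. A node in the region of $j$ is strictly closer to $T_j$ than to any other kept subtree, so the regions are disjoint.

Finally, take $2L$ of these copies. At most $L$ of their regions contain two or more of their $2L$ outputs. Select $L$ of the others. ∎

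In each selected region, choose an edge that has at least $n$ of the region's own inputs on each side within the region. Load an independent uniform pair $(\alpha,\beta)$ onto those inputs. Leave all other inputs blank.

Cut the chosen edges and the boundary edges of the regions, declare the selected outputs public, and run the protocol of Section 4.4 one bit at a time. A public variable announced from a region lies in one of its at most three cut separators, or is the one selected output it may contain. This is because a variable occurring both inside and outside the region must lie in a boundary separator. So the two halves of a region together announce at most $8W<r$ bits.

Given the earlier bits, each bit is a function of the inputs in one piece. It follows that, conditional on any initial part of the transcript, the loaded pairs are independent, and the pair for copy $j$ is uniform on a product set $X_j\times Y_j$.

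Let $d_j$ be the deterministic communication needed to find a passed test for pairs in $X_j\times Y_j$. Initially $d_j\ge r$, by Lemma 4. Bits announced outside the region of $j$ do not change $d_j$.

A bit announced inside the region partitions $X_j$ or $Y_j$ into at most two nonempty parts. For at least one of them, $d_j$ falls by at most one, since otherwise announcing that bit would give a shorter protocol. Designate one such value of the bit as *hard*. It has conditional probability at least $\delta$, because there are only $1/\delta$ pairs $(\alpha,\beta)$.

Suppose all bits announced in the region of $j$ are hard. At the end, $d_j>0$, so the test named by the announced output of copy $j$ fails for some pair in $X_j\times Y_j$. Add a final step for each copy, which reveals whether its actual pair is of this kind, and call that outcome hard. It also has conditional probability at least $\delta$. If an earlier bit of the region was not hard, count its final step as hard automatically.

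We now have a fixed schedule with at most $r$ steps belonging to each selected copy. Each such step is hard with probability at least $\delta$, conditional on the whole past. We can therefore couple the steps with independent coins of bias $\delta$ so that a step is hard whenever its coin lands heads. If all steps of some copy are hard, the BN does not succeed. Hence its success probability is at most

$$(1-\delta^r)^L\le e^{-7}<0.001.$$

### 5.3 Completing the Proof

In both cases, we average over the noise and then choose the worst input. This gives an $x$ for which the BN places probability at most $0.001$ on the support of the target distribution. So its error is at least $0.999$.

Now replace each copy of $P$ by $\tilde P$, with $T$ so close to the identity that the whole fragment changes by at most $0.001$ in total variation for every $x$. Every BN of width less than $r/8$ for the new fragment has error at least $0.998$.

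Disjoint copies do not increase width. With $r=\lfloor2^{w/C}\rfloor$, the fragment has width at most $w$ and consists of $12L^2=2^{2^{O(w)}}$ stars. This proves Theorem 2(b). ∎

## 6 CONCLUSIONS

The normalization condition for directed factor graphs has a generative meaning. For finite-valued variables, every normalized fragment can be sampled exactly from its inputs in two sweeps, using messages whose size depends only on its width $w$. In the worst case, the smallest width of a BN with the same inputs is $2^{\Theta(w)}$. When the size of the fragment is unrestricted, this holds for every allowed error from $0$ to $0.99$.

Two questions remain. Our constant $c$ is small, and we do not know whether the exponent can be raised to match Theorem 1. Also, the bound for constant error uses very many stars, and we have not determined whether a single star can force width $2^{\Omega(w)}$ at constant error.

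## References

Aharoni, R. and Linial, N. 1986. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43:196–204.

Aho, A. V., Ullman, J. D., and Yannakakis, M. 1983. On notions of information transfer in VLSI circuits. In *ACM Symposium on Theory of Computing*.

Allen, S. R., O'Donnell, R., and Witmer, D. 2015. How to refute a random CSP. In *IEEE Symposium on Foundations of Computer Science*.

Ambainis, A. and Kokainis, M. 2015. Almost quadratic gap between partition complexity and query/communication complexity. arXiv:1512.00661.

arXiv:2612.37676. 2026. Hitting is Nullstellensatz in disguise. Preprint.

Ben-Sasson, E. and Wigderson, A. 2001. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48:149–169.

Chattopadhyay, A., Filmus, Y., Koroth, S., Meir, O., and Pitassi, T. 2021. Query-to-communication lifting using low-discrepancy gadgets. *SIAM Journal on Computing*, 50:171–210. Theorem numbering as in arXiv:1904.13056.

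Dawid, A. P. 1992. Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing*, 2:25–36.

Elgot, C. C. and Mezei, J. E. 1965. On relations defined by generalized finite automata. *IBM Journal of Research and Development*, 9:47–68.

Frey, B. J. 2003. Extending factor graphs so as to unify directed and undirected graphical models. In *Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2486.

Jain, R. and Klauck, H. 2010. The partition bound for classical communication complexity and query complexity. In *IEEE Conference on Computational Complexity*.

Kothari, R. 2015. Nearly optimal separations between communication (or query) complexity and partitions. arXiv:1512.01210.

Lafferty, J., McCallum, A., and Pereira, F. 2001. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *International Conference on Machine Learning*.

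Littlestone, N. and Warmuth, M. K. 1986. Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Noorshams, N. and Wainwright, M. J. 2013. Stochastic belief propagation: A low-complexity alternative to the sum-product algorithm. *IEEE Transactions on Information Theory*, 59:1981–2000.

Prabhakaran, M. M. and Prabhakaran, V. M. 2016. Rényi information complexity and an information theoretic characterization of the partition bound. In *International Colloquium on Automata, Languages, and Programming*. arXiv:1511.07949.

Protasov, V. Yu. and Voynov, A. S. 2017. Matrix semigroups with constant spectral radius. *Linear Algebra and its Applications*, 513:376–408.

Rado, R. 1942. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89.

Smith, N. A. and Johnson, M. 2007. Weighted and probabilistic context-free grammars are equally expressive. *Computational Linguistics*, 33:477–491.
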